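# The Exact Sample Cost of Replicable Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analysts who share a random seed can calibrate a conformal predictor on independent samples and still obtain the same threshold with probability $1-\rho$. Papamichalis, Ruane and Papamichalis (2026) achieved this with $O(\kappa^2\alpha(1-\alpha)/(\varepsilon^2\rho^2))$ calibration points. Here coverage lies within $\varepsilon$ of $1-\alpha$ with probability $1-\delta$, and $\kappa$ is a local density ratio of the scores. We determine the minimax calibration size, constant included. As $\varepsilon\to0$ it is $(1+o(1))\,\Gamma(\rho,\delta)^2\alpha(1-\alpha)/\varepsilon^2$, uniformly in $\rho$, where $\Gamma$ is an explicit quantile of a Gaussian-plus-uniform variable. For small $\rho$ this becomes $(1-\delta)^2\alpha(1-\alpha)/(\pi\varepsilon^2\rho^2)$. The answer is the same for every $\kappa>1$, and for Hölder classes whose members need not have densities. An anchored rounding rule attains it with finite-sample marginal validity, without shared data or knowledge of the score law. At finite sample size, $\kappa$ enters its bound only through an iterated logarithm in a lower-order term. We also find the sharp constants for agreement among $M$ analysts and for expected overcoverage.

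## 1 Introduction

Split conformal prediction deploys the sets $\mathcal C_\tau(x)=\{y:s(x,y)\le\tau\}$, with the threshold $\tau$ computed from $n$ held-out scores (Vovk et al., 2005). An auditor who repeats the calibration on fresh data will find a different threshold. Replicability (Impagliazzo et al., 2022) asks that two such runs, given the same seed, return the same answer with probability at least $1-\rho$.

Papamichalis, Ruane and Papamichalis (2026), henceforth PRP, brought this requirement to conformal prediction. Their method, ReCal, rounds the conformal quantile to a randomly shifted grid of score values. Suppose the score density lies in $[f_{\min},f_{\max}]$ near the quantile, and put $\kappa=f_{\max}/f_{\min}$. In units of $\alpha(1-\alpha)/(\varepsilon^2\rho^2)$, the leading term of their upper bound is $32\kappa^2$, and their lower bound is $9(1-8\delta)^2/4096$.

**Questions.** PRP leave open whether $\kappa^2$ can be removed uniformly at finite $n$, and whether their lower bound on overcoverage has an analogue in expectation. Behind both lies a more basic question: what is the best possible trade-off among sample size, accuracy, confidence and replicability?

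**Answers.** We find the trade-off exactly in the limit $\varepsilon\to0$ (Theorem 1). When $\rho$ is also small, the optimal calibration size is
$$(1+o(1))\,\frac{(1-\delta)^2}{\pi}\cdot\frac{\alpha(1-\alpha)}{\varepsilon^2\rho^2}.$$
At finite $n$, the factor $\kappa^2$ gives way to a relative correction of order $4^{\log^*\kappa}\varepsilon^{1/5}$ to $\sqrt n$, for fixed $\alpha$ (Corollary 1). Under marginal validity, the least possible expected overcoverage is asymptotic to $\sqrt{\alpha(1-\alpha)/(\pi n)}/(4\rho)$ (Corollary 2).

**Why anchoring works, and what it costs.** The cells of a grid of score values have unknown probabilities, which is where $\kappa$ comes from. We round a probability instead. The analysts first agree on a coarse *anchor* near the quantile. They then round the estimated mass between the anchor and the quantile. Finally they agree on a point lying at nearly that mass from the anchor.

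The first step is cheap because its tolerance is large. The last is cheap because the mass of a short interval is estimated with small variance. Only the middle step contributes to the leading term, and it does not involve the density. The price is a large constant in the remainder (Remark 1).

**Contributions.** **(C1)** The asymptotic minimax sample size for all $\rho$ and $\delta$, and for $M$ analysts when $\rho$ is small (Theorem 1). **(C2)** A calibrator with finite-sample guarantees for every continuous score law (Theorem 2, Corollary 1). **(C3)** Matching lower bounds on every nondegenerate margin class, including bounds in expectation (Theorem 3, Corollary 2).

## 2 Related work

**Replicability.** Random-offset rounding and the first replicable median are due to Impagliazzo et al. (2022). On a domain of $N$ points, Kalavasis et al. (2024) find quantiles by replicable binary search. The reduction of Bun et al. (2023), applied to private medians (Cohen et al., 2023), gives sample sizes polynomial in $\log^*N$. Banihashem et al. (2026) improve the dependence on confidence; they also cite a 2026 paper on replicable medians that we have not seen.

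We therefore claim no novelty for the appearance of $\log^*$. Our interior-point routine adapts the recursion on scales of Beimel et al. (2013), Bun et al. (2015) and Impagliazzo et al. (2022). What is new is that its cost is kept out of the leading term, and that this term is exactly optimal.

For testing a single coin, Aamand et al. (2025) give bounds that are tight up to constant factors. The link between rounding and isoperimetry comes from Kindler et al. (2008) and Hopkins et al. (2024). Our lower bound combines that viewpoint with Le Cam's Gaussian limit experiment (van der Vaart, 1998).

**Conformal prediction.** Vovk (2012) studies training-conditional coverage. Our model and margin condition are those of PRP, and our hard family is a variant of theirs. Their Proposition 3 already reaches the cell width that we prove optimal for small $\rho$. It is a pointwise limit, for a density continuous at the quantile, and it needs a shared consistent estimate of that density. Our guarantees are uniform, and the analysts share only a seed.

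## 3 Preliminaries: calibrators, score classes, and the Gaussian benchmark

**Calibrators.** Put $p=1-\alpha$, $\sigma^2=\alpha(1-\alpha)$ and $s_n=\sigma/\sqrt n$. The scores $S_1,\dots,S_n$ are i.i.d. with continuous distribution function $F$. Its quantile function $Q_F$ is strictly increasing on $(0,1)$. The empirical versions are $\hat F$ and $\hat Q(t)=S_{(\lceil nt\rceil)}$.

A *calibrator* is a jointly measurable map from the sample and an independent seed to a threshold $\tau$. Its realized coverage is $F(\tau)$ and its marginal coverage is $\mathbb EF(\tau)$. Over a class $\mathfrak F$, we call it

- *$(M,\rho)$-replicable* if, for every $F\in\mathfrak F$, $M$ runs on independent samples with one common seed all agree with probability at least $1-\rho$;
- *$(\varepsilon,\delta)$-accurate* if $\mathbb P[|F(\tau)-p|\le\varepsilon]\ge1-\delta$ for every $F\in\mathfrak F$.

Ordinary replicability is the case $M=2$. Let $n_M^*(\varepsilon,\rho,\delta)$ be the least $n$ at which some calibrator has both properties.

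**Definition 1 (Admissible classes).** A class is *admissible* if it is of one of the following kinds.

(a) A *margin class* consists of all continuous $F$ with a density in $[f_{\min},f_{\max}]$ on $[Q_F(p)-\Delta,Q_F(p)+\Delta]$. We require $\kappa=f_{\max}/f_{\min}>1$ and $0<f_{\min}\Delta<\min(\alpha,p)$.

(b) A *Hölder class* consists of all laws on $[0,1]$ with $|F(x)-F(y)|\le H|x-y|^\nu$, where $H>1$ and $0<\nu\le1$.

Kind (a) is PRP's assumption, less its boundary cases. Kind (b) allows gaps in the support, unbounded densities and singular laws.

**The Gaussian benchmark.** Let $Z,Z_1,Z_2,\dots$ be standard normal and $V$ uniform on $[-\frac12,\frac12]$, all independent. Let $R_M$ be the range of $Z_1,\dots,Z_M$, and put $a_M=\mathbb E\max_{j\le M}Z_j=\frac12\mathbb ER_M$. Then $a_2=1/\sqrt\pi$ and $a_M\le\sqrt{2\log M}$. Define
$$\Psi_M(b)=\mathbb E\min\{1,R_M/b\}\le\frac{2a_M}{b},\qquad \Theta_L(b)=\mathbb P[|Z+bV|\le L],$$
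with $\Psi_M(0)=1$. These are the mismatch probability and the accuracy when a unit Gaussian observation is rounded to a random grid of width $b$.

The function $\Psi_2$ decreases continuously and strictly from $1$ to $0$. For $\rho\in(0,1]$ and $\delta\in(0,1)$, define $b_\rho$ and $\Gamma=\Gamma(\rho,\delta)$ by
$$\Psi_2(b_\rho)=\rho,\qquad \Theta_\Gamma(b_\rho)=1-\delta .$$
Then $\Gamma$ is positive and continuous in $\rho$. Since $b\Psi_2(b)\to2/\sqrt\pi$ as $b\to\infty$,
$$\Gamma(\rho,\delta)\sim\frac{(1-\delta)b_\rho}{2}\sim\frac{1-\delta}{\sqrt\pi\,\rho}\qquad(\rho\to0).\tag{1}$$

Finally, $\log^*x$ is the number of applications of $\log_2$ needed to bring $x$ to at most $1$.

## 4 The exact sample complexity

**Theorem 1 (Minimax calibration size).** Fix $\alpha,\delta\in(0,1)$ and an admissible class.

(a) As $\varepsilon\to0$, uniformly over $\rho\in(0,1]$,
$$n_2^*(\varepsilon,\rho,\delta)=(1+o(1))\,\Gamma(\rho,\delta)^2\,\frac{\alpha(1-\alpha)}{\varepsilon^2}.$$

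(b) For fixed $M\ge2$, as $\varepsilon\to0$ and $\rho\to0$ at any relative rate,
$$n_M^*(\varepsilon,\rho,\delta)=(1+o(1))\,(1-\delta)^2a_M^2\,\frac{\alpha(1-\alpha)}{\varepsilon^2\rho^2}.$$

Algorithm 2 comes within any fixed factor greater than one of these sizes without using the constants of the class. Its marginal coverage is at least $1-\alpha$ for all exchangeable scores. (Proof: Appendix C.)

At $\rho=1$ we have $b_\rho=0$, and part (a) is the classical normal sample size for a quantile. Part (b) shows that agreement among $M$ runs costs a factor $a_M^2\le2\log M$. The union bound in PRP's Corollary 3, on selective recalibration, costs a factor $(M-1)^2$.

## 5 AnCal: anchored calibration with a shared seed

A *curve* is a nondecreasing function $Q:[0,1]\to\mathbb R$. Its central widths and its aspect ratio are
$$W_Q(t)=Q(\tfrac12+t)-Q(\tfrac12-t),\qquad K(Q)=\frac{W_Q(3/8)}{W_Q(1/8)}.$$
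A curve $Q'$ is *$d$-close* to $Q$ if $Q(t-d)\le Q'(t)\le Q(t+d)$ for all $t\in[d,1-d]$. The first routine selects a point between the endpoints of a curve, and is stable under such perturbations.

> **Algorithm 1 (Pick).** The seed supplies independent uniform variables $U_1\in[\frac1{16},\frac18]$, $U_2\in[\frac3{16},\frac5{16}]$, $U_3\in[\frac38,\frac58]$, $U_4\in[0,\frac18]$, and an independent seed for the recursive call. If $W_Q(\frac18)=0$, return $Q(\frac12)$. Otherwise:
>
> 1. If $W_Q(\frac14+U_1)\le32\,W_Q(\frac14-U_1)$, set $z=\lfloor\log_2W_Q(U_2)\rfloor$. If not, set $z=\mathrm{Pick}(Q^+)$, where $Q^+(t)=\log_2W_Q(\frac18+\frac t4)+t-1$.
> 2. Set $\ell=2^z$ and $y=\ell\lfloor Q(U_3)/\ell\rfloor$.
> 3. Return $y$ if $y\ge Q(U_4)$, and $y+\ell$ otherwise.

**Lemma 1 (Stable interior point).** On every curve $Q$, Pick terminates and returns a point of $[Q(0),Q(1)]$. If $Q$ is strictly increasing and $Q_1,\dots,Q_M$ are $d$-close to $Q$, then under a common seed
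$$\mathbb P[\exists j:\mathrm{Pick}(Q_j)\ne\mathrm{Pick}(Q)]\le\Lambda(K(Q))\,d,\qquad\Lambda(K):=216\cdot4^{\log^*K}.$$
(Proof: Appendix A.)

> **Algorithm 2 (AnCal).** *Shared:* parameters $0<\gamma\le\frac12$ and $0<\beta\le\gamma^5\sigma^2$, two seeds for Pick, and an offset $u\sim\mathrm{Unif}[0,\beta)$. The seeds and the offset are independent. Put $w=\beta/\gamma$, $\eta=\gamma\beta$ and $p_n=p(n+1)/n$. *Each analyst, with $n\ge1/\eta$ scores:*
>
> 1. (Anchor.) Set $\tau_0=\mathrm{Pick}\big(t\mapsto\hat Q(p+wt)\big)$, using the first seed.
> 2. (Round the mass.) Let $m$ be the point of $u+\beta\mathbb Z$ nearest to $p_n-\hat F(\tau_0)$. Set $\hat p=\hat F(\tau_0)+m$.
> 3. (Locate.) Output $\tau=\mathrm{Pick}\big(t\mapsto\hat Q(\hat p+\eta t)\big)$, using the second seed.

The score law enters the analysis through one number. Let $K_F$ be the supremum of $K(t\mapsto Q_F(x+ht))$ over $h\in\{w,\eta\}$ and $[x,x+h]\subseteq[p-w,p+w]$. Each such ratio compares the lengths of two intervals of masses $3h/4$ and $h/4$. By uniform continuity, $K_F$ is finite for every continuous $F$. Moreover,
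$$K_F\le3\kappa\ \text{ on a margin class with }w\le f_{\min}\Delta,\qquad K_F\le(4H/\eta)^{1/\nu}\ \text{ on a Hölder class}.\tag{2}$$

**Theorem 2 (Upper bound).** Let $F$ be continuous and put $b=\beta/s_n$. AnCal has the following properties.

(i) The probability that $M\ge2$ analysts do not all agree is at most
$$\Psi_M(b)+8\Lambda(K_F)\,\gamma\sqrt M/b .$$

(ii) Marginal coverage lies in $[p,\,p+2\eta]$. The lower bound needs only exchangeability, and allows ties.

(iii) Put $e_n(\delta)=\frac32s_n\sqrt{\log(2/\delta)}+3\log(2/\delta)/n$. With probability at least $1-\delta$ over the sample, every seed gives
$$|F(\tau)-p|\le\beta/2+2\eta+e_n(\delta).$$

(iv) We can write $F(\tau)-p=\beta V+s_nZ_n'+\mathrm{rem}$, with $V$ uniform on $[-\frac12,\frac12]$ and $\mathbb E|\mathrm{rem}|\le2\eta$. The law of $(V,Z_n')$ does not depend on $F$. If $\gamma\to0$ while $\alpha$ stays in a compact subset of $(0,1)$, then $Z_n'$ is bounded in $L^2$ and $(V,Z_n')\Rightarrow(V,Z)$.

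(Proof: Appendix A.)

The guarantee in (ii) averages over the offset. Running AnCal at level $p+\beta/2$ gives $\hat p\ge p_n$, and hence validity for each fixed seed, as with PRP's upward rounding.

**Corollary 1 (A finite-sample protocol).** There is an absolute constant $C$ with the following property. On a margin class, let $0<\gamma\le\frac12$ and $2\varepsilon\le\min\{\gamma^5\sigma^2,\gamma f_{\min}\Delta\}$. If
$$n\ \ge\ \frac{\alpha(1-\alpha)}{\varepsilon^2}\left(\frac{a_M+C\sqrt M\,4^{\log^*\kappa}\gamma}{\rho}+4\sqrt{\log(2/\delta)}\right)^2,$$
then AnCal with $\beta=2(\varepsilon-e_n(\delta))/(1+4\gamma)$ is $(M,\rho)$-replicable and $(\varepsilon,\delta)$-accurate. (Proof: Appendix A.)

With $\alpha$, $M$ and $f_{\min}\Delta$ fixed, one can take $\gamma$ of order $\varepsilon^{1/5}$. The term containing $\kappa$ then tends to zero even if $\kappa$ is a tower of twos of height $\frac1{11}\log_2(1/\varepsilon)$.

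**Remark 1 (Size of the constants).** At $(\rho,\delta)=(0.1,0.05)$ we have $b_\rho\approx11.3$ and $\Gamma\approx5.9$. The limiting optimum is thus about $35$ in units of $\alpha(1-\alpha)/\varepsilon^2$. PRP's bounds in these units are $0.079$ and $3200\kappa^2$; recentering their asymmetric band lowers the latter to about $1800\kappa^2$.

Our remainder has a large constant, so at moderate $\varepsilon$ and $\kappa$ their certified size is the smaller one. If a public pilot of $n_p$ scores is available, as in their Proposition 2, it can replace Pick. This uses public data as a net, as in Alon et al. (2019).

Keep every $g$-th pilot order statistic, from a uniformly random start. Round $S_{(k)}$, where $k=\lceil p(n+1)\rceil\le n$, up to the next kept point, or to $+\infty$ if there is none. Two analysts disagree only if a kept point lies between their quantiles. The expected number of such points is at most $(n_p/g)\sqrt{2\operatorname{Var}F(S_{(k)})}$. Rounding adds more than $t$ to coverage only if a given interval of mass $t$ holds fewer than $g$ pilot points, which has probability $\mathbb P[\mathrm{Bin}(n_p,t)<g]$. Neither bound depends on the continuous law $F$.

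## 6 Lower bounds: coverage error and overcoverage

**Theorem 3 (Lower bound).** Fix $\alpha$, $M\ge2$ and an admissible class $\mathfrak F$. Let $n\to\infty$ along any sequence, and let $\tau_n$ be the output of any calibrator that is $(M,\rho_n)$-replicable over $\mathfrak F$.

(a) If $M=2$ and $\rho_n\to\rho\in(0,1]$, then for every $L>0$,
$$\limsup_n\ \inf_{F\in\mathfrak F}\mathbb P_F\big[|F(\tau_n)-p|\le Ls_n\big]\le\Theta_L(b_\rho).$$

(b) Suppose $\rho_n\to0$ and $\beta_n:=2a_Ms_n/\rho_n\to0$. There are priors $\Pi_n$ on $\mathfrak F$ such that, for every bounded interval $J$,
$$\limsup_n\ \mathbb P_{F\sim\Pi_n}\big[F(\tau_n)-p\in\beta_nJ\big]\le|J|.$$

(Proof: Appendix B.)

For (a) we pass to a Gaussian shift model, where a calibrator with a fixed seed is a partition of the line. Rearrangement shows that intervals are the best cells for agreement and accuracy at once. A concavity argument shows that the intervals should all have one length.

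Part (b) needs a separate argument, because $\rho_n$ may be far smaller than the error of the Gaussian approximation. There we charge a fixed amount of disagreement to each change in the median output.

Both proofs use $\tau_n$ only through its coverage under one fixed law. They therefore also apply when replicability means equality of the prediction sets, provided the score laws in $\mathfrak F$ can occur.

**Corollary 2 (Expected overcoverage).** Take $M=2$ in Theorem 3(b), so that $\beta_n=2\sigma/(\rho_n\sqrt{\pi n})$.

(a) If $\mathbb E_FF(\tau_n)\ge p$ for all $F\in\mathfrak F$, then
$$\sup_{F\in\mathfrak F}\mathbb E_F(F(\tau_n)-p)_+\ge(1-o(1))\,\beta_n/8.$$

(b) If $\mathbb P_F[F(\tau_n)\ge p]\ge1-\delta$ for all $F\in\mathfrak F$, with $\delta\in(0,1)$ fixed, then
$$\sup_{F\in\mathfrak F}\mathbb E_F(F(\tau_n)-p)_+\ge(1-o(1))\,(1-\delta)^2\beta_n/2.$$

Neither constant can be increased. (Proof: Appendix C.)

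The positive part is essential in (a). By Theorem 2(ii), the signed excess $\mathbb EF(\tau)-p$ of AnCal is $o(\beta_n)$. So replicability forces realized coverage to spread out, but does not force its mean to rise at first order.

## 7 Discussion, limitations, and future work

To first order, the cost of replicable calibration is that of rounding one Gaussian observation. Within the admissible classes, the shape of the score law plays no part.

Four limitations remain. First, Theorem 1 is asymptotic in $\varepsilon$, and we do not claim that the remainder in Corollary 1 is optimal in $\varepsilon$ or in $\log^*\kappa$. Second, that corollary needs $\varepsilon$ below a constant multiple of $f_{\min}\Delta$, while PRP allow $\varepsilon\le f_{\max}\Delta$. Between these scales Theorem 2 applies, but $K_F$ depends on $F$ outside the margin interval. Third, for $M>2$ we determine the constant only as $\rho\to0$. Fourth, the lower bounds concern threshold calibrators with a fixed sample size.

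## References

- Aamand, Aliakbarpour, Chen, Narayanan and Silwal (2025). On the structure of replicable hypothesis testers. arXiv:2507.02842.
- Alon, Bassily and Moran (2019). Limits of private learning with access to public data. *NeurIPS*.
- Banihashem, Bateni, Esfandiari, Goudarzi and Hajiaghayi (2026). Replicable composition. arXiv:2604.10423.
- Beimel, Nissim and Stemmer (2013). Private learning and sanitization: pure vs. approximate differential privacy. *RANDOM*.
- Bun, Gaboardi, Hopkins, Impagliazzo, Lei, Pitassi, Sivakumar and Sorrell (2023). Stability is stable. *STOC*.
- Bun, Nissim, Stemmer and Vadhan (2015). Differentially private release and learning of threshold functions. *FOCS*.
- Cohen, Lyu, Nelson, Sarlós and Stemmer (2023). Õptimal differentially private learning of thresholds and quasi-concave optimization. *STOC*.
- Goldstein (2010). Bounds on the constant in the mean central limit theorem. *Annals of Probability* 38.
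- Hopkins, Impagliazzo, Kane, Liu and Ye (2024). Replicability in high dimensional statistics. *FOCS*.
- Impagliazzo, Lei, Pitassi and Sorrell (2022). Reproducibility in learning. *STOC*.
- Kalavasis, Karbasi, Velegkas and Zhou (2024). On the computational landscape of replicable learning. *NeurIPS*.
- Kindler, O'Donnell, Rao and Wigderson (2008). Spherical cubes and rounding in high dimensions. *FOCS*.
- Lieb and Loss (2001). *Analysis*, 2nd ed. AMS.
- Papamichalis, Ruane and Papamichalis (2026). Replicable conformal prediction. arXiv:2608.23638.
- van der Vaart (1998). *Asymptotic Statistics*. Cambridge University Press.
- Vovk (2012). Conditional validity of inductive conformal predictors. *ACML*.
- Vovk, Gammerman and Shafer (2005). *Algorithmic Learning in a Random World*. Springer.

# Appendix

## A Proofs for Section 5

### Proof of Lemma 1

*Termination.* Suppose $W_Q(\frac18)>0$. Then $Q^+$ is strictly increasing, with $W_{Q^+}(\frac18)\ge\frac14$ and $W_{Q^+}(\frac38)\le\log_2K(Q)+\frac34$. Hence
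$$K(Q^+)\le4\log_2K(Q)+3.\tag{3}$$
A recursive call is made only if $K(Q)>32$, and then (3) gives $K(Q^+)\le K(Q)-9$. So the recursion ends.

*Range.* We use induction on the recursion depth. In the recursive branch, $z\in[Q^+(0),Q^+(1)]$. So both branches give
$$\tfrac12W_Q(\tfrac18)\le\ell\le W_Q(\tfrac38).\tag{4}$$
If $y$ is returned, then $Q(U_4)\le y\le Q(U_3)$. Otherwise
$$Q(U_3)<y+\ell<Q(\tfrac18)+W_Q(\tfrac38)=Q(\tfrac78).$$

*Stability.* Let $g$ be a monotone function taking at most $k$ values on an interval $J$, and let $U$ be uniform on $J$. Call $U$ *safe* if $[U-d,U+d]\subseteq J$ and $g$ is constant there. The level sets of $g$ are intervals, so
$$\mathbb P[U\text{ is not safe}]\le2kd/|J|.\tag{5}$$

Put $\mathrm{tw}_0=1$ and $\mathrm{tw}_{i+1}=2^{\mathrm{tw}_i}$. Put $\Lambda_1=0$ and $\Lambda_i=216+4\Lambda_{i-1}$. We show by induction on $i\ge2$ that the failure probability is at most $\Lambda_id$ whenever $K(Q)\le8\,\mathrm{tw}_i$.

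We may assume $d<1/216$. Closeness gives
$$0<W_Q(t-d)\le W_{Q_j}(t)\le W_Q(t+d),\qquad t\in[\tfrac18,\tfrac38].\tag{6}$$
In particular, no run returns before step 1. We follow the run on $Q$. At each decision, closeness or (6) shows that every $Q_j$ decides as $Q$ does if the relevant uniform variable is safe.

- The outcome of the test in step 1 is monotone in $U_1$. By (5), $U_1$ is unsafe with probability at most $64d$.
- If $Q$ passes the test, then $W_Q(\frac5{16})\le32\,W_Q(\frac3{16})$. So $\lfloor\log_2W_Q\rfloor$ takes at most six values on the range of $U_2$, which contributes $96d$.
- If $Q$ fails the test, then $K(Q)>32=8\,\mathrm{tw}_2$, so $i\ge3$. By (3), $K(Q^+)\le4\,\mathrm{tw}_{i-1}+15\le8\,\mathrm{tw}_{i-1}$. By (6), each $Q_j^+$ is $4d$-close to $Q^+$. The recursive call contributes $4\Lambda_{i-1}d$.
- Given $\ell$, inequality (4) shows that $\lfloor Q/\ell\rfloor$ takes at most three values on the range of $U_3$. This contributes $24d$.
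- Given $y$, the comparison in step 3 is monotone in $U_4$. This contributes $32d$.

The total is $\Lambda_id$, where $\Lambda_i=72(4^{i-1}-1)$. Take $i=\max\{2,\log^*K(Q)\}$. ∎

### Proof of Theorem 2

**Conventions.** Write $S_i=Q_F(\xi_i)$ with $\xi_i$ i.i.d. uniform on $(0,1)$. Let $\hat G$ be the empirical distribution function of the $\xi_i$, and put $D(t)=\hat G(t)-t$. Then $\hat F=\hat G\circ F$ and $F(Q_F(t))=t$. The parameter constraints give
$$w\le\gamma^4\sigma^2\le\sigma^2/16,\qquad\beta\le w/2,\qquad1/n\le\eta\le w/4.\tag{7}$$

Given the data and the first seed, the rounding error in step 2 is uniform on $[-\beta/2,\beta/2]$. So $\hat p=p_n+\beta V$, where $V$ is uniform and independent of the data. By (7), every level queried lies in $[p-w,p+w]\subset(0,1)$. By Lemma 1,
$$S_{(\lceil n\hat p\rceil)}\le\tau\le S_{(\lceil n(\hat p+\eta)\rceil)}.\tag{8}$$
Neither (8) nor the independence of $V$ uses any assumption on the scores.

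**Part (ii).** Exchangeability gives $\mathbb P[S_{n+1}\le S_{(k)}]\ge k/(n+1)$, with equality for i.i.d. continuous scores. Condition on $V$ and use (8). Marginal coverage is at least $n\,\mathbb E\hat p/(n+1)=p$. For continuous $F$ it is at most $(np_n+n\eta+1)/(n+1)\le p+2\eta$.

**Part (iii).** Put $x_-=p-\beta/2$, $x_+=p+\beta/2+2\eta$ and $e=e_n(\delta)$. By (8), every seed gives
$$\xi_{(\lceil nx_-\rceil)}\le F(\tau)\le\xi_{(\lceil nx_+\rceil)}.$$
The claim can therefore fail only if $\hat G(x_++e)<x_+$ or $\hat G(x_--e)\ge x_-$. Each event is a deviation of size $e$ of a Bernoulli mean. The summands have variance at most $\sigma^2+w+e\le\frac{17}{16}\sigma^2+e$. By Bernstein's inequality, each event has probability at most
$$\exp\left(-\frac{ne^2}{\frac{17}8\sigma^2+\frac83e}\right)\le\frac\delta2 .$$

**Part (iv).** Put $Z_n'=(\xi_{(\lceil n\hat p\rceil)}-p-\beta V)/s_n$. By (8), the remainder is nonnegative, with mean at most $(n\eta+1)/(n+1)\le2\eta$.

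If $\gamma\to0$, then $\beta\to0$ and $n\to\infty$. Given $V$, the variable $\xi_{(\lceil n\hat p\rceil)}$ is a central uniform order statistic. Uniformly in $V$, it has mean $p+\beta V+O(1/n)$ and variance $(1+o(1))s_n^2$, and it is asymptotically normal. The claims follow.

**Part (i).** We first record how empirical error translates into closeness. Suppose $|D-c|\le y$ on $[x,x+h]$. Then, for every $d>y/h$,
$$t\mapsto\hat Q(x+c+ht)\ \text{ is $d$-close to }\ t\mapsto Q_F(x+ht).\tag{9}$$
Indeed, for $t\in[d,1-d]$,
$$\hat G(x+h(t-d))<x+c+ht\le\hat G(x+h(t+d)).$$
Now use that $\hat Q(v)\le Q_F(v')$ if and only if $v\le\hat G(v')$.

Index the analysts by $j$, and put
$$X=\max_j|D_j(p)|,\qquad Y=\max_j\sup_{|t-p|\le w}|D_j(t)-D_j(p)|,\qquad\zeta=\frac{\gamma\sqrt M}{b}=\frac{\sqrt M s_n}{w}.$$
Write $\Lambda=\Lambda(K_F)$. We may assume $\zeta\le1$.

On either side of $p$, the supremum for one analyst has the law of $\sup_{t\le w}|D(t)|$. The process $D(t)/(1-t)$ is a martingale, so Doob's inequality gives
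$$\mathbb E\sup_{t\le w}D(t)^2\le\frac{4w}{(1-w)n}.$$
Bounding maxima by sums of squares and using (7), we get
$$\mathbb EX\le\zeta w,\qquad\mathbb EY\le3\sqrt{Mw/n}\le3\zeta\eta,\qquad\mathbb E(X+Y)\le\tfrac74\zeta w.\tag{10}$$

*The anchor.* Let $\tau_0^*=\mathrm{Pick}(t\mapsto Q_F(p+wt))$ under the first seed, and put $x_0=F(\tau_0^*)\in[p,p+w]$. Condition on the data, and apply Lemma 1 and (9) with $c=0$ and $y=X+Y$. All the anchors equal $\tau_0^*$, except with probability at most
$$\Lambda\,\mathbb E(X+Y)/w\le\tfrac74\Lambda\zeta .$$

*The mass.* Let $m_j$ be the grid point nearest to $p_n-x_0-D_j(x_0)$. This is analyst $j$'s value of $m$ whenever its anchor is $\tau_0^*$. The $m_j$ differ only if a cell boundary falls between the numbers being rounded. The offset is uniform and independent of those numbers, so
$$\mathbb P[\text{the $m_j$ are not all equal}]\le\mathbb E\min\Big\{1,\frac{\operatorname{range}_jD_j(p)}{\beta}\Big\}+\frac{2\,\mathbb EY}{\beta}.$$

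We compare the first term with its Gaussian version. By Goldstein (2010), a standardized sum of $n$ i.i.d. centered variables $B_i$ of variance $\sigma^2$ is within Wasserstein-1 distance $\mathbb E|B_1|^3/(\sigma^3\sqrt n)$ of $Z$. For centered Bernoulli variables, $\mathbb E|B_1|^3\le\sigma^2$. So there are independent couplings with $\mathbb E|D_j(p)-s_nZ_j|\le1/n$.

The range is 1-Lipschitz in the $\ell_1$ norm. Hence the first term is at most $\Psi_M(b)+M/(n\beta)$. By (7) and (10),
$$\frac{M}{n\beta}=\frac{\zeta^2w}{\gamma\sigma^2}\le\zeta,\qquad\frac{2\,\mathbb EY}\beta\le3\zeta .$$
This step therefore fails with probability at most $\Psi_M(b)+4\zeta$.

*The location.* By Markov's inequality, $X+Y\le w/4$ except with probability at most $7\zeta$. Suppose that this holds, that all anchors equal $\tau_0^*$, and that all $m_j$ equal $m$. These events do not involve the second seed.

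Put $x=x_0+m$, so that $\hat p_j=x+D_j(x_0)$. Then
$$|x-p|\le\beta/2+1/n+X+Y\le3w/4,$$
so $[x,x+\eta]\subseteq[p-w,p+w]$. On this interval $|D_j-D_j(x_0)|\le2Y$. By (9), every analyst's curve in step 3 is $d$-close to the single curve $t\mapsto Q_F(x+\eta t)$, for every $d>2Y/\eta$.

Apply Lemma 1 conditionally on everything except the second seed. This step contributes at most $2\Lambda\,\mathbb EY/\eta\le6\Lambda\zeta$.

The total is $\Psi_M(b)+(11+\frac{31}4\Lambda)\zeta$. Since $\Lambda\ge216$, this is at most $\Psi_M(b)+8\Lambda\zeta$. ∎

### Proof of Corollary 1

Put $\lambda=\log(2/\delta)$. The hypotheses give $s_n\sqrt\lambda\le\varepsilon/4$ and $\varepsilon\le\sigma^2/64$. Hence $3\lambda/n=3\lambda s_n^2/\sigma^2\le\frac12s_n\sqrt\lambda$, and so
$$e_n(\delta)\le2s_n\sqrt\lambda\le\varepsilon/2.$$
It follows that $\varepsilon/3\le\beta\le2\varepsilon$. Thus $\beta\le\gamma^5\sigma^2$ and $w\le f_{\min}\Delta$. Also
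$$\eta\ge\gamma^5\beta\ge\beta^2/\sigma^2\ge\varepsilon^2/(9\sigma^2)\ge1/n,$$
because $16\lambda>9$. So Theorem 2 applies, and part (iii) gives accuracy.

By (2), $K_F\le3\kappa$. By part (i) and $a_M\le\sqrt M$, the mismatch probability is at most
$$\frac{\big(a_M+4\Lambda(3\kappa)\gamma\sqrt M\big)(1+4\gamma)\,s_n}{\varepsilon-e_n(\delta)}\le\frac{\big(a_M+13\Lambda(3\kappa)\gamma\sqrt M\big)s_n}{\varepsilon-2s_n\sqrt\lambda}.$$
Since $\log^*(3\kappa)\le\log^*\kappa+2$, the assumed bound on $n$ makes this at most $\rho$ for a suitable absolute $C$. ∎

## B Proof of Theorem 3

### B.1 The hard family

Let $F_0$ be uniform on $[0,1/f_0]$, with $p$-quantile $q_0$. For a margin class, choose $f_0\in(f_{\min},f_{\max})$ with $f_0\Delta<\min(\alpha,p)$. For a Hölder class, take $f_0=1$.

Let $F_\theta$ have the same support, with density $f_0(1+\theta/p)$ below $q_0$ and $f_0(1-\theta/\alpha)$ above it. As $\theta\to0$, both values tend to $f_0$ and the $p$-quantile tends to $q_0$. So $F_\theta\in\mathfrak F$ for all small $|\theta|$.

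We record an output $\tau$ as $v=F_0(\tau)-p$. Its coverage error under $F_\theta$ is
$$\mathrm{err}(\theta,v):=F_\theta(\tau)-p=v+\theta\chi(v),\tag{11}$$
where $\chi(v)=1+v/p$ for $v\le0$ and $\chi(v)=1-v/\alpha$ for $v\ge0$. In particular,
$$\max\{0,1-|v|/\sigma^2\}\le\chi(v)\le1,\qquad|v|\le|\mathrm{err}(\theta,v)|+|\theta|.\tag{12}$$

**Lemma 2 (Gaussian simulation).** Fix $T>0$ and let $\omega_n\to0$. For each $|\theta_0|\le\omega_n$ there is a Markov kernel that, for every $|h|\le T$, sends $N(h,1)$ to within total variation $\iota_n$ of $F_{\theta_0+hs_n}^{\otimes n}$. Here $\iota_n\to0$ does not depend on $\theta_0$ or $h$.

*Proof.* The number $N$ of scores below $q_0$ is $\mathrm{Bin}(n,p+\theta)$, and the law of the sample given $N$ does not depend on $\theta$. Given an observation $x$, let $N$ be the element of $\{0,\dots,n\}$ nearest to $n(p+\theta_0+s_nx)$. Then draw the sample from its conditional law.

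Before rounding, this variable is normal with the binomial mean, and with $1+o(1)$ times the binomial variance. The de Moivre–Laplace local limit theorem is uniform for success probabilities in a compact subset of $(0,1)$. So the ratio of the two mass functions tends to one uniformly within any fixed number of standard deviations of the mean. Chebyshev's inequality bounds the remaining mass. ∎

### B.2 The Gaussian problem

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For $\rho>0$ put $\bar\Theta_L(\rho)=\Theta_L(b_{\min(\rho,1)})$.

**Lemma 3 (Concavity).** For each $L>0$, the function $\bar\Theta_L$ is continuous, nondecreasing and concave.

*Proof.* Continuity is clear. The density of $R_2$ is $e^{-x^2/4}/\sqrt\pi$ on $x>0$, so
$$-b^2\Psi_2'(b)=\int_0^b\frac{x\,e^{-x^2/4}}{\sqrt\pi}\,dx .$$
Put $\psi(y)=\mathbb P[|Z+y|\le L]$. Then
$$\Theta_L(b)=\frac1b\int_0^b\psi(x/2)\,dx,\qquad-\psi'(y)=2\phi(L)e^{-y^2/2}\sinh(Ly).$$
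Differentiating and integrating by parts gives
$$-b^2\Theta_L'(b)=\int_0^bx\,\phi(L)\,e^{-x^2/8}\sinh(Lx/2)\,dx .$$
The second integrand divided by the first is $\sqrt\pi\,\phi(L)e^{x^2/8}\sinh(Lx/2)$, which is positive and increasing. So $\Theta_L'(b)/\Psi_2'(b)$ is positive and increasing in $b$.

This ratio is the derivative of $\bar\Theta_L$ at $\rho=\Psi_2(b)$. The derivative is therefore positive and decreasing on $(0,1)$, and it is zero beyond $1$. ∎

We use the following case of Riesz's rearrangement inequality (Lieb and Loss, 2001, Theorem 3.7). Let $k$ be a centered Gaussian density. Among sets $A,A'\subseteq\mathbb R$ of given finite measures, the integral $\int_A\int_{A'}k(x-y)\,dy\,dx$ is largest for concentric intervals.

**Lemma 4 (Equal intervals are optimal).** Let $h$ be uniform on $[-T,T]$ and independent of $Z_1,Z_2$. Put $X_j=h+Z_j$. For every Borel function $g:\mathbb R\to\mathbb R$,
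$$\mathbb P[|g(X_1)-h|\le L]\le\bar\Theta_L\Big(\mathbb P[g(X_1)\ne g(X_2)]+\frac1T\Big)+\frac1T .$$

*Proof.* Consider the level sets of $g$ restricted to $[-T,T]$. Let $A_1,A_2,\dots$ be those of positive measure, and let $A_0$ be the rest of the interval. Let $B$ be the measure of the level set containing a uniform point of $[-T,T]$; thus $B=0$ on $A_0$. Each $X_j$ leaves $[-T,T]$ with probability at most $\mathbb E|Z|/(2T)\le1/(2T)$.

*Agreement.* By Fubini's theorem, agreement inside $A_0$ has probability zero. For $i\ge1$, extend the integral over $h$ to all of $\mathbb R$ and apply Riesz's inequality:
$$\mathbb P[X_1,X_2\in A_i]\le\frac1{2T}\int_{A_i}\int_{A_i}(\phi*\phi)(x-y)\,dy\,dx\le\frac{\mathbb E(|A_i|-R_2)_+}{2T}=\frac{|A_i|}{2T}\big(1-\Psi_2(|A_i|)\big).$$
Summing over $i$ gives
$$\mathbb E\Psi_2(B)\le\mathbb P[g(X_1)\ne g(X_2)]+1/T.$$

*Accuracy.* If $g=g_i$ on $A_i$, Riesz's inequality gives
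$$\mathbb P[X_1\in A_i,\ |g_i-h|\le L]\le\frac1{2T}\int_{A_i}\int_{g_i-L}^{g_i+L}\phi(x-y)\,dy\,dx\le\frac{|A_i|}{2T}\,\Theta_L(|A_i|).$$
For $x\in A_0$, the corresponding inner integral is at most $\Theta_L(0)$. Hence
$$\mathbb P[|g(X_1)-h|\le L]\le\mathbb E\Theta_L(B)+1/T.$$

Finally, $\Theta_L(B)=\bar\Theta_L(\Psi_2(B))$. The result follows from Lemma 3 and Jensen's inequality. ∎

### B.3 Proof of part (a)

Fix $T>0$ and $L'>L$. Realize the kernel of Lemma 2 at $\theta_0=0$ using auxiliary randomness $r'$. Run the calibrator with seed $r$ on the sample simulated from $x$, and put $g_{r,r'}(x)=-v/s_n$.

Let $|h|\le T$. Two runs on independent $N(h,1)$ observations, with common $r$ and independent copies of $r'$, agree with probability at least $1-\rho_n-2\iota_n$.

Sharing $r'$ as well cannot lower this probability. To see this, fix $r$ and $h$. Let $\mu_{r'}$ be the output law given $r'$, and let $\mu=\mathbb E\mu_{r'}$. Jensen's inequality, applied to each of the countably many atoms of $\mu$, gives
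$$\sum_y\mu(\{y\})^2\le\mathbb E\sum_y\mu_{r'}(\{y\})^2.$$

Next let $\theta=hs_n$. By (11) and (12), the event $|\mathrm{err}(\theta,v)|\le Ls_n$ implies
$$|v+\theta|\le Ls_n+T(L+T)s_n^2/\sigma^2.$$
For large $n$, this gives $|{-v/s_n}-h|\le L'$.

Apply Lemma 4 to each $g_{r,r'}$ and average over $(r,r')$, using the concavity of $\bar\Theta_{L'}$. An infimum over $\mathfrak F$ is at most an average over $h$, so
$$\inf_{F\in\mathfrak F}\mathbb P_F\big[|F(\tau_n)-p|\le Ls_n\big]\le\bar\Theta_{L'}\Big(\rho_n+2\iota_n+\frac1T\Big)+\frac1T+\iota_n .$$
Let $n\to\infty$, then $T\to\infty$, then $L'\downarrow L$. ∎

### B.4 Proof of part (b)

Put $I_n=[-\sqrt{\beta_n},\sqrt{\beta_n}]$, and let $\Pi_n$ draw $\theta$ uniformly from $I_n$. Fix $T>0$, and let $I_n^+$ be $I_n$ enlarged by $Ts_n$ on each side. Since $s_n\ll\beta_n\ll|I_n|$, we have $|I_n^+|\sim|I_n|$.

Fix the seed $r$. All $o(1)$ terms below are uniform in $r$. Let $\mathrm{dis}(\theta)$ be the probability that $M$ runs under $F_\theta$ do not all give the same $v$. Replicability gives $\mathbb E_r\,\mathrm{dis}(\theta)\le\rho_n$ on $I_n^+$.

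The function $G_t(\theta)=\mathbb P_\theta[v\le t]$ is a polynomial in $\theta$. Call $\theta_0\in I_n$ *critical* if $G_t(\theta_0)=\frac12$ for some $t$.

*Each critical point forces disagreement.* Compose the event $\{v\le t\}$ with the kernel of Lemma 2 at a critical point $\theta_0$. This gives a test in the Gaussian shift model whose size at $h=0$ is $\frac12+o(1)$. By the Neyman–Pearson lemma, applied to the test and to its complement,
$$\Phi(-|h|)-o(1)\le G_t(\theta_0+hs_n)\le\Phi(|h|)+o(1),\qquad|h|\le T.$$
We also have $\mathrm{dis}\ge1-G_t^M-(1-G_t)^M$, and the right side decreases with $|G_t-\frac12|$. Hence
$$\int_{\theta_0-Ts_n}^{\theta_0+Ts_n}\mathrm{dis}\ \ge\ (c_T-o(1))\,s_n,\qquad c_T:=\int_{-T}^T\big(1-\Phi(h)^M-\Phi(-h)^M\big)\,dh .$$
The last integrand is $\mathbb P[\min_jZ_j\le h<\max_jZ_j]$. So $c_T\uparrow\mathbb ER_M=2a_M$ as $T\to\infty$.

Choose a maximal set of critical points with pairwise distances at least $2Ts_n$, and let $k\ge0$ be its size. The intervals above then have disjoint interiors, so
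$$k\le\frac{1+o(1)}{c_Ts_n}\int_{I_n^+}\mathrm{dis}.\tag{13}$$

*Away from critical points the output is nearly constant.* Remove from $I_n$ the open $2Ts_n$-neighborhoods of the chosen points. This removes length at most $4Ts_nk$. It leaves at most $k+1$ intervals, and by maximality none contains a critical point.

On one such interval, the intermediate value theorem shows that $\{t:G_t(\theta)>\frac12\}$ does not depend on $\theta$. Its infimum $v^*$ is therefore a median of $v$ throughout the interval. Put $P_-=\mathbb P_\theta[v<v^*]$ and $P_+=\mathbb P_\theta[v>v^*]$; both are at most $\frac12$. Considering only the first two runs,
$$\mathrm{dis}(\theta)\ge P_-(1-P_-)+P_+(1-P_+)\ge\tfrac12\,\mathbb P_\theta[v\ne v^*].$$

*A constant output is accurate only on a short interval.* If $\mathrm{err}(\theta,v^*)\in\beta_nJ$ for some $\theta\in I_n$, then (12) gives $\chi(v^*)=1-o(1)$. By (11), the set of such $\theta$ has length at most $(1+o(1))\beta_n|J|$.

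Combining these bounds,
$$\int_{I_n}\mathbb P_\theta[\mathrm{err}(\theta,v)\in\beta_nJ]\,d\theta\le4Ts_nk+(1+o(1))(k+1)\beta_n|J|+2\int_{I_n}\mathrm{dis}.$$
Substitute (13), average over $r$, and divide by $|I_n|$. Because the substitution comes first, $k$ need not be measurable in $r$. We obtain
$$\mathbb P_{F\sim\Pi_n}[F(\tau_n)-p\in\beta_nJ]\le(1+o(1))\left(\frac{4T\rho_n+2a_M|J|}{c_T}+\frac{\beta_n|J|}{|I_n|}\right)+2\rho_n .$$
Let $n\to\infty$ and then $T\to\infty$. ∎

## C Proofs of Theorem 1 and Corollary 2

Throughout, AnCal runs with $\beta=bs_n\to0$ and $\gamma=(\beta/\sigma^2)^{1/5}$, where $b$ is bounded away from zero. Then $\gamma\to0$ and $n\eta=b^2\gamma^{-4}\to\infty$, so its parameter constraints eventually hold.

Since $w=\gamma^4\sigma^2$ and $\eta=\gamma^6\sigma^2$, the bounds (2) give $\gamma\sup_{F\in\mathfrak F}\Lambda(K_F)\to0$ for both kinds of admissible class. By Theorem 2(i),
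$$\sup_{F\in\mathfrak F}\mathbb P_F[\text{mismatch}]\le\Psi_M(b)+o(1/b).\tag{14}$$

### Proof of Theorem 1

By passing to subsequences, it suffices to treat sequences along which $\varepsilon\to0$ and $\rho\to\rho_\infty\in[0,1]$. A calibrator may ignore part of its sample, so every $n\ge n_M^*$ is feasible.

**The case $M=2$, $\rho_\infty>0$.** Put $\Gamma=\Gamma(\rho_\infty,\delta)$, the limit of $\Gamma(\rho,\delta)$.

For the upper bound, fix $c>1$ and take $n=\lceil c^2\Gamma^2\sigma^2/\varepsilon^2\rceil$, so that $\varepsilon\ge c\Gamma s_n$. By continuity there is a fixed $b>b_{\rho_\infty}$ with $\Theta_{c\Gamma}(b)>1-\delta$. Since $\Psi_2(b)<\rho_\infty$, the bound (14) eventually gives replicability. By Theorem 2(iv), $(F(\tau)-p)/s_n\Rightarrow Z+bV$ uniformly in $F$, which eventually gives accuracy.

For the lower bound, fix $0<c<1$ and suppose that $n=\lfloor c^2\Gamma^2\sigma^2/\varepsilon^2\rfloor$ is feasible infinitely often. Then $\varepsilon\le c\Gamma s_n$. Theorem 3(a) gives $1-\delta\le\Theta_{c\Gamma}(b_{\rho_\infty})<1-\delta$, a contradiction.

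**The case $\rho_\infty=0$, any $M$.** Put $n_0=(1-\delta)^2a_M^2\sigma^2/(\varepsilon\rho)^2$.

For the upper bound, fix $c>1$ and take $n=\lceil c^4n_0\rceil$ and $b=2ca_M/\rho$. Then $\varepsilon/\beta\ge c(1-\delta)/2$, so $\beta\to0$. By (14), the mismatch probability is at most $(1+o(1))\rho/c$. By Theorem 2(iv), $(F(\tau)-p)/\beta\Rightarrow V$ uniformly in $F$. So the probability of accuracy is at least $\min\{1,c(1-\delta)\}-o(1)$, which eventually exceeds $1-\delta$.

For the lower bound, fix $0<c<1$ and suppose that $n=\lfloor c^2n_0\rfloor$ is feasible infinitely often. Then $\beta_n\to0$ and $\varepsilon\le c(1-\delta)\beta_n/2$. Apply Theorem 3(b) to the centered interval $J$ of length $c(1-\delta)$. It gives $1-\delta\le c(1-\delta)$, a contradiction.

This proves (b). By (1), it also completes (a). Marginal validity is Theorem 2(ii). ∎

### Proof of Corollary 2

Let $\mathcal E_n=(F(\tau_n)-p)/\beta_n$ under the prior $\Pi_n$.

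(a) By Theorem 3(b), $\liminf\mathbb P[|\mathcal E_n|>t]\ge1-2t$ for $0<t<\frac12$. Fatou's lemma gives $\liminf\mathbb E|\mathcal E_n|\ge\frac14$. Marginal validity gives $\mathbb E\mathcal E_n\ge0$, and hence $\mathbb E(\mathcal E_n)_+\ge\frac12\mathbb E|\mathcal E_n|$.

(b) Taking $J=[0,t]$ gives $\liminf\mathbb P[\mathcal E_n>t]\ge1-\delta-t$. Integrating over $t\in(0,1-\delta)$ gives $\liminf\mathbb E(\mathcal E_n)_+\ge(1-\delta)^2/2$.

For sharpness, fix $c>1$ and run AnCal with $\beta=c\beta_n$. By (14), it is eventually $(2,\rho_n)$-replicable. By Theorem 2(iv), $F(\tau)-p=\beta V+o(\beta)$ in $L^1$, uniformly in $F$. So its expected overcoverage is $(1+o(1))c\beta_n/8$.

For (b), fix $0<\delta'<\delta$ and run it at level $p+(\frac12-\delta')\beta$ instead. The windows still shrink to $p$, so (14) still holds. Now $\mathbb P[F(\tau)<p]\to\delta'$ uniformly in $F$, and the expected overcoverage is $(1+o(1))c(1-\delta')^2\beta_n/2$. Let $c\downarrow1$ and $\delta'\uparrow\delta$. ∎
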